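# Exact Minimax Negative Sampling for Rare-events Data with Sparse Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When ones are rare, it is standard to keep all of them and subsample the zeros. Existing optimal sampling probabilities minimize an asymptotic error of one estimator on the true active set. With many candidate covariates, however, the worst-case prediction error is dominated by the cost of finding that set. We solve the sampling problem for this error exactly, over all covariate distributions, all adaptive schemes that learn from the data they keep, and all estimators. For every smooth proper loss we find a sampling function that is sufficient for a prescribed accuracy and necessary in every stratum. It depends on the covariates only through the event probability $m$, so it is scale-invariant. For squared error and far fewer covariates than ones, it has the form $m^2/(\Lambda-m)$, and existing optimal probabilities can need arbitrarily many times more zeros. For superpolynomially many covariates the optimal function changes: at low risk it is linear in $m$ for squared error, and a fractional power of $m$ for log loss. The upper bounds follow from a finite-sample oracle inequality that holds for any finite family of predictors and does not require a correct model.

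## 1 Introduction

In studies of rare diseases, clicks or failures, the ones may be outnumbered by the zeros thousands to one. Most zeros carry little information (Wang, 2020), and discarding them saves storage and computation. The design problem is to decide which zeros to keep.

Local case-control sampling keeps a zero with probability proportional to its estimated event probability (Fithian and Hastie, 2014; Han et al., 2020). The A- and L-optimal functions of Wang, Zhang and Wang (2021) multiply this probability by a leverage term. Wang, Wang, Zhang and Zhang (2026) showed that the leverage term depends on units of measurement, and that in sparse models inactive covariates can dominate it. They proposed the scale-invariant function P-OS, which minimizes the asymptotic mean squared prediction error of an inverse probability weighted adaptive lasso. They then combined it with the sampled conditional likelihood (Wang and Kim, 2022). Imberg et al. (2023) study other invariant criteria.

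These results optimize the design for a given estimator, or the estimator for a given design. They also concern models whose active set is known or can be recovered. They do not identify the best combination of design and estimator when some active covariates may be too weak to find. Wang et al. (2026) also leave open non-asymptotic prediction bounds and misspecified models. Minimax lower bounds over adaptive designs are available for the different problem of costly labels, where they determine rates (Duan et al., 2024; Fu and Ning, 2026). Rates do not separate the sampling functions above, so exact constants are needed here.

Our contributions are the following.

- We determine the exact minimax trade-off between prediction error and the number of zeros kept, in two dimension regimes and for every smooth proper loss. The optimal sampling function is unique and free of leverage terms.
- We prove that no adaptive multi-pass scheme can attain the same accuracy while sampling less in any stratum.
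- We compute the optimal functions for squared error and log loss. Local case-control sampling is exactly minimax for log loss in moderate dimension. In the other three cases the optimal function is not proportional to the event probability.
- We give a one-pass algorithm with a finite-sample oracle inequality. It needs no moment, eigenvalue or signal-strength condition.

The algorithm builds on aggregation by progressive mixtures (Yang and Barron, 1999; Catoni, 2004) and on the fixed-point idea of defensive forecasting (Chernov and Vovk, 2009). Choosing the smallest sampling probability that preserves a regret bound is a principle used by Castro et al. (2023) for label queries. The lower bound extends the truncated second moment method (Ingster, 1997) to adaptive thinning. It is similar in spirit to the limits on adaptive sensing of Arias-Castro et al. (2013). For exact minimax constants in sparse regression without subsampling, see Su and Candès (2016).

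Section 2 gives the setup. Section 3 states the optimal sampling functions, and Section 4 presents the algorithms that attain them. Section 5 discusses limitations. All proofs are in the appendix.

## 2 Background and model setup

Let $(X_i,y_i)$, $i=1,\dots,N$, be independent copies of $(X,y)$, where $y\in\{0,1\}$ and $X=(z,x)$. The vector $z\in\mathbb R^d$ holds a fixed number $d\ge1$ of covariates that are always in the model, and $x\in\mathbb R^p$ holds the candidates. Write
$$m(X)=\mathbb P(y=1\mid X)=B\,r(X),\qquad b\le r(X)\le1 .$$
The bound $B=B_N\le1/2$ and the constant $b\in(0,1)$ are known. Put $n=NB$, so the expected number of ones lies between $bn$ and $n$. The sparse model $\mathcal M_N$ consists of all such laws with
$$\operatorname{logit}m(X)=\alpha+z^{\mathrm T}\beta_0+x^{\mathrm T}\beta,\qquad\|\beta\|_0\le s .$$
Nothing else is assumed about the law of $X$.

**Assumption 1.** As $N\to\infty$, we have $B\to0$, $p\to\infty$, $s\ge1$, $s\log p=o(n)$ and $\log s+\log\log N=o(\log p)$.

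We call the dimension *moderate* if $ps\log p=o(n)$, and *ultra-high* if $\log n=o(\log p)$.

**Procedures.** A *subsampling procedure* takes at most $N^2$ steps. At each step it chooses an index $i$ that has not been kept and a function $\pi(X,y)\in[0,1]$. Observation $i$ is then kept with probability $\pi(X_i,y_i)$.

The *record* consists of a random seed, the choices and keep-or-discard outcomes so far, and the values of the kept observations. Each choice is a function of the current record. The output is a predictor $\hat r:\mathbb R^{d+p}\to[b,1]$ computed from the final record. Let $N_{\rm sub}(D)$ be the number of kept zeros with $X\in D$, or with $z\in D$ when $D\subset\mathbb R^d$.

This class includes case-control sampling, pilot-based Poisson sampling such as the two-step algorithm of Wang et al. (2026), and their sequential and multi-pass extensions.

**Losses.** For a continuous positive weight $w$ on $[b,1]$, let
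$$L(v,a)=\int_a^v(v-u)\,w(u)\,du,\qquad R(\hat r)=\mathbb E_X\,L\{r(X),\hat r(X)\}.$$
This is the form of the excess risk under a smooth strictly proper scoring rule. For $w=2$, $B^2R$ is the mean squared prediction error used by Wang et al. (2026). For $w(u)=1/u$, $BR$ is the excess log loss up to a factor $1+O(B)$.

A procedure has *accuracy $\eta$* along a sequence of laws $P_N$ if, for every $\epsilon>0$,
$$P_N\Big\{R(\hat r)>(1+\epsilon)\frac{s\log p}{\eta\,n}\Big\}\to0 .$$

## 3 Minimax optimal sampling functions

Suppose that zeros are kept with probability $Bt$ in a stratum where the true relative risk is $v$. To first order in $B$, each observation of the stratum adds $BK_t(v,a)$ to the expected sampled conditional log-likelihood ratio of $v$ against $a$, where
$$K_t(v,a)=\int_a^v\frac{(v-u)\,t}{u(u+t)}\,du=v\log\frac va-(v+t)\log\frac{v+t}{a+t}.$$

Throughout, $0<\eta<\eta_\infty:=1/\max_u\{u\,w(u)\}$. Let $t_\eta(v,a)$ be the root in $t$ of
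$$\int_0^1(1-\tau)\Big\{\frac{t}{u_\tau(u_\tau+t)}-\eta\,w(u_\tau)\Big\}d\tau=0,\qquad u_\tau=a+\tau(v-a).$$
The left side is strictly increasing in $t$, negative at $0$ and positive for large $t$. Hence $t_\eta$ is positive and continuous on $[b,1]^2$, and it is strictly increasing in $\eta$. For $v\ne a$,
$$K_t(v,a)\ge\eta L(v,a)\iff t\ge t_\eta(v,a).\tag{1}$$
Define the *local* and *global* sampling functions
$$\varphi^{\rm loc}_\eta(a)=t_\eta(a,a)=\frac{\eta\,w(a)\,a^2}{1-\eta\,w(a)\,a},\qquad\varphi^{\rm glob}_\eta(a)=\max_{b\le v\le1}t_\eta(v,a).$$

Our lower bound holds around any low-dimensional model. A *baseline* is a sequence of logistic models for $(z,y)$ in which $z$ has a fixed law, and the relative risks $r_{0,N}(z)\in[b,1]$ converge uniformly to a function $r_0(z)\in(b,1)$. Every law on $(b,1)$ occurs as the law of $r_0(z)$: take the log-odds $\operatorname{logit}B+z_{(1)}$, for which $r_0=e^{z_{(1)}}$. A sequence $P_N\in\mathcal M_N$ *extends* the baseline if it has the same $(z,y)$-marginal and $\mathbb E|r(X)-r_0(z)|\to0$.

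**Theorem 1.** *Let Assumption 1 hold. Put $\varphi_\eta=\varphi_\eta^{\rm loc}$ if the dimension is moderate, and $\varphi_\eta=\varphi_\eta^{\rm glob}$ if it is ultra-high.*

1. *Sufficiency. Algorithm 2 below makes one pass and is invariant to the location and scale of every covariate. Along every sequence $P_N\in\mathcal M_N$ it has accuracy $\eta$, and for any Borel sets $D_N$,*
$$N_{\rm sub}(D_N)=n\big[\mathbb E\{\varphi_\eta(r(X))\,1(X\in D_N)\}+o_P(1)\big].$$

2. *Necessity. Suppose that a subsampling procedure has accuracy $\eta$ along every extension of a baseline. For every Borel set $D\subset\mathbb R^d$ and every $\epsilon>0$, there is an extension with $\beta=0$ along which, with probability tending to one,*
$$N_{\rm sub}(D)\ge n\big[\mathbb E\{\varphi_\eta(r_0(z))\,1(z\in D)\}-\epsilon\big].$$

Thus the optimal probability of keeping a zero is asymptotically $B\varphi_\eta\{r(X)\}$. One function is optimal for all baselines at once. The minimax risk at a given budget follows.

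**Corollary 1.** *In the setting of Theorem 1, fix a baseline and let $\nu=\mathbb E\,\varphi_\eta(r_0(z))$. Consider all procedures that keep at most $\{\nu+o_P(1)\}n$ zeros along every extension. The smallest $C$ for which one of them satisfies $R(\hat r)\le\{C+o_P(1)\}\,s\log p/n$ along every extension is $C=1/\eta$.*

**Remark 1.** The two functions can be explained as follows. Suppose one covariate moves the relative risk from $a$ to $v$ on a set of probability $\omega$. It stays hidden among $p$ candidates while $n\omega K_t(v,a)<\log p$, and missing it costs $\omega L(v,a)$. Accuracy $\eta$ therefore requires $K_t\ge\eta L$.

In ultra-high dimension this constraint applies to every $v$. In moderate dimension, a strong effect on a small set can occur only at points of high leverage. Those points can be protected with $o(n)$ additional zeros, so only $v\approx a$ constrains the design.

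**Remark 2.** The proofs show that $\varphi^{\rm loc}_\eta$ is necessary and $\varphi^{\rm glob}_\eta$ is sufficient under Assumption 1 alone, including between the two regimes.

### 3.1 Squared error and log loss

**Proposition 1.** *For $w=2$ and for $w(u)=1/u$, we have $\varphi^{\rm glob}_\eta(a)=t_\eta(1,a)$. This function does not depend on $b$, and it behaves as in Table 1 when $a\downarrow0$.*

**Table 1.** The optimal sampling function $\varphi_\eta(a)$.

| Loss | Moderate dimension | Ultra-high dimension, $a\downarrow0$ |
|---|---|---|
| Squared error ($\eta<1/2$) | $2\eta a^2/(1-2\eta a)$ | $\sim(e^\eta-1)\,a$ |
| Log loss ($\eta<1$) | $\eta a/(1-\eta)$ | $\sim e^{-\eta}a^{1-\eta}$ |

For squared error in moderate dimension, put $\Lambda=B/(2\eta)$. In the original units, the optimal probability and the minimax mean squared prediction error are
$$\frac{m(X)^2}{\Lambda-m(X)}\qquad\text{and}\qquad\frac{2\Lambda\,s\log p}{N}.$$
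The number of zeros needed is then governed by $\sum_i m(X_i)^2/\Lambda$. This can be a small fraction of the number of ones.

For log loss in moderate dimension, the optimal design is local case-control sampling. With $k$ zeros per one, the minimax constant is $1+1/k$.

### 3.2 Limitation of existing optimal functions

Say that a procedure has *limiting rate* $t(z)$ if $N_{\rm sub}(D)/n\to\mathbb E\{t(z)1(z\in D)\}$ in probability, for every $D$ and along every extension with $\beta=0$. The A-, L- and P-optimal functions on the true active set prescribe such rates.

**Corollary 2.** *In the setting of Theorem 1, suppose that a procedure has limiting rate $t(z)$, and accuracy $\eta$ along every extension. Then $t(z)\ge\varphi_\eta(r_0(z))$ almost surely. In particular, $\varphi_\eta(r_0(z))$ is the only limiting rate that attains the bound of Corollary 1.*

The cost of using another rate can be arbitrarily large. Take squared error, moderate dimension, $d=1$ and $\eta=1/4$, so that $\varphi_\eta(u)=u^2/(2-u)$. Let $r_0=e^z$ equal $1/2$ with probability $\omega$, and otherwise equal $a$ or $2a$ with equal probabilities. Here $a$ is small and $b<a$.

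The P-OS function is proportional to $r_0\|\Omega^{1/2}M^{-1}\tilde z\|$, where $\tilde z=(1,z)^{\mathrm T}$, $M\propto\mathbb E(r_0\tilde z\tilde z^{\mathrm T})$ and $\Omega\propto\mathbb E(r_0^2\tilde z\tilde z^{\mathrm T})$. It is unchanged if $\tilde z$ is replaced by $(1-\zeta,\zeta)^{\mathrm T}$ with $\zeta=\log_2(r_0/a)$. As $\omega\to0$, the two matrices become proportional to $\operatorname{diag}(1,2)$ and $\operatorname{diag}(1,4)$. The P-OS rate then becomes proportional to $r_0\{(1-\zeta)^2+\zeta^2\}^{1/2}$.

Corollary 2 requires a rate of at least $1/6$ at $r_0=1/2$. With any estimator, P-OS therefore needs at least a constant times $na/\log(1/a)$ zeros. The optimal function needs $O(na^2)$ zeros when $\omega\le a^2$. The ratio is unbounded as $a\downarrow0$, although squared prediction error is the loss for which P-OS was designed.

## 4 Aggregation with the sampled conditional likelihood

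In this section $r$ is any measurable function with values in $[b,1]$. Let $f_1,\dots,f_M$ be any candidate predictors with values in $[b,1]$. They may be sparse logistic fits, neural networks or a mixture of both. Let $I(X)\subset[b,1]$ be a closed interval; the choice $I\equiv[b,1]$ is always available. Put
$$\varphi(a;I)=\max_{v\in I}t_\eta(v,a),\quad q_t(v)=\frac{v}{v+(1-Bv)t},\quad\iota_t(u)=\frac{t}{u(1-Bu)\{u+(1-Bu)t\}}.$$
Here $q_t(v)$ is the probability that a kept observation is a one, when the relative risk is $v$ and zeros are kept with probability $Bt$.

For $a\in I(X)$ and $t=\varphi(a;I(X))$, let $v_k(a)$ be the point $v\in I(X)$ at which
$$\int_a^v\iota_t(u)\,du\quad\text{is closest to}\quad\eta\int_a^{f_k(X)}w(u)\,du.\tag{2}$$
This adjustment of $f_k(X)$ makes a gain in likelihood dominate a gain in the target loss, even when $f_k$ is wrong.

> **Algorithm 1** (Sequential sampling and aggregation). Start with weights $W_k=1/M$. For $i=1,\dots,N$:
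>
> 1. For each $X$, let $a_i(X)$ be the smallest $a\in I(X)$ such that, with $t=\varphi(a;I(X))$,
> $$\sum_kW_k\,q_t(v_k(a))=q_t(a).\tag{3}$$
> 2. Evaluate $a=a_i(X_i)$ and the corresponding $t$ and $v_k$. Keep the observation if $y_i=1$, and keep it with probability $Bt$ if $y_i=0$.
> 3. If a one is kept, multiply each $W_k$ by $q_t(v_k)/q_t(a)$. If a zero is kept, multiply each $W_k$ by $\{1-q_t(v_k)\}/\{1-q_t(a)\}$.
>
> Output $\hat r=\Phi^{-1}\{N^{-1}\sum_i\Phi(a_i)\}$, where $\Phi(a)=\int_b^aw(u)\,du$.

Both sides of (3) are continuous in $a$, and $q_t$ is increasing. The left side is at least the right side at the left endpoint of $I(X)$, and at most the right side at the right endpoint. A root therefore exists. By (3), the weights always sum to one.

**Theorem 2.** *Suppose that $B\max t_\eta\le1$ and that $r(X)\in I(X)$ almost surely. Let*
$$\bar R=\frac1N\sum_{i=1}^NR(a_i),\qquad\varrho=\min_kR(f_k)+\frac{\log M}{\eta\,n}.$$
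*Then $R(\hat r)\le\bar R$ and $\mathbb E\bar R\le\varrho$. Moreover, $\mathbb P\{\bar R>(1+\epsilon)\varrho\}\le C/(\epsilon^2n\varrho)$ for all $\epsilon>0$, where $C$ depends only on $b$, $w$ and $\eta$.*

### 4.1 Two-step algorithm for sparse models

Let $\mathcal G=[\log b,\log2]$. Let $T$ be the map that truncates its argument to $\mathcal G$, applies $g\mapsto e^g/(1+Be^g)$, and truncates the result to $[b,1]$. Choose $\epsilon_N\to0$ so slowly that $\epsilon_N\log p\to\infty$ and, in moderate dimension, $ps\log p=o(\epsilon_Nn)$.

> **Algorithm 2** (Two-step algorithm).
>
> 1. *Pilot.* Among the first $\lfloor\epsilon_NN\rfloor$ observations, keep every one, and keep each zero with probability $B$. Relabel the kept points as $X_1,\dots,X_{n_0}$.
> 2. *Candidates.* For each $A\subset\{1,\dots,p\}$ of size $s$ and each $X$, consider the affine functions of $(z,x_A)$ whose values at $X_1,\dots,X_{n_0},X$ lie in $\mathcal G$. Minimize the logistic loss of the pilot over them. Let $\hat g_A(X)$ be the smallest value at $X$ of a minimizer, and put $f_A=T(\hat g_A)$.
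> 3. *Intervals.* In ultra-high dimension, put $I\equiv[b,1]$. In moderate dimension, let $\tilde g\in\mathcal G^{n_0}$ minimize the pilot loss among vectors of values of affine functions of $(z,x_A)$ with $|A|=s$. Break ties by the order of the sets $A$. Let $\lambda(X)$ be the minimum-norm solution of $\sum_i\lambda_i(1,X_i)=(1,X)$, and let $h(X)=\|\lambda(X)\|^2$. Let $I(X)$ be the image under $T$ of the interval with endpoints
> $$\lambda(X)^{\mathrm T}\tilde g\pm\{C_1h(X)\,s\log p\}^{1/2}.$$
> If there is no solution, put $h(X)=\infty$ and $I(X)=[b,1]$.
> 4. Run Algorithm 1 on the remaining observations.

The constant $C_1$ depends only on $b$ and $d$, and is chosen in Appendix A.2.1. Every step uses the covariates only through spaces of affine functions. This gives the invariance in Theorem 1.

In ultra-high dimension the same constant is attainable without a correct model. For $\theta=(\alpha,\beta_0,\beta)$, let $r_\theta$ be the relative risk of the logistic model with parameter $\theta$, truncated to $[b,1]$.

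**Theorem 3.** *Let Assumption 1 hold in ultra-high dimension. The pilot size and the candidates in Algorithm 2 can be chosen so that, along every sequence of laws with $b\le r\le1$,*
$$R(\hat r)\le\{1+o_P(1)\}\Big\{\inf_{\theta:\|\beta\|_0\le s}R(r_\theta)+\frac{s\log p}{\eta\,n}\Big\}.$$
*The procedure keeps at most $n\{\max_a\varphi^{\rm glob}_\eta(a)+o_P(1)\}$ zeros.*

## 5 Conclusion and limitations

For worst-case prediction in sparse models, optimal negative sampling has an exact solution. The solution is a function of the event probability, determined by the loss and by the dimension regime. Scale invariance did not have to be imposed, because it follows from minimax optimality. The following limitations remain.

- Algorithm 2 aggregates $\binom ps$ candidates, so it is not practical for large $s$. Theorem 2 also applies to smaller families, such as a lasso path fitted to the pilot, but then compares only with their best member.
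- Between the two regimes we have only the bounds of Remark 2. The lower bound requires $s=p^{o(1)}$ and concerns guarantees that hold with probability tending to one.
- The lower bound does not cover methods that store summaries of discarded observations, such as a full-data gradient.
- Optimality is in the minimax sense. If every active covariate is known to be strong, the error has the smaller order $s/n$, and leverage terms can be useful.

## Appendix A. Details of mathematical proofs

### A.1 General conventions

The letters $c$ and $C$ denote positive constants that do not depend on $N$. The ratio $L(v,a)/(v-a)^2$ extends to a continuous positive function on $[b,1]^2$. We repeatedly use
$$L(r,a)-L(r,v)=\int_a^v(r-u)\,w(u)\,du.\tag{4}$$
Part 1 of Theorem 1 uses Theorem 2, which is proved independently in A.4.

### A.2 Proof of Theorem 1

#### A.2.1 Sufficiency

With probability tending to one, $\epsilon_Nn/2\le n_0\le3\epsilon_Nn$. Given $n_0$, the pilot points are independent and identically distributed. Their covariate law has a density between $1/2$ and $2$ with respect to the law of $X$. Their log-odds are $g=\log\{r/(1-Br)\}\in\mathcal G$, which is affine in $(z,x_A)$ for some $A$ of size $s$. Also $T(g)=r$, and $T$ is Lipschitz uniformly in $N$. The logistic loss $\ell_i$ of point $i$ is 1-Lipschitz and strongly convex on $\mathcal G$.

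**Candidates.** We use a leave-one-out argument of the kind in Forster and Warmuth (2002). Add an independent pilot point with index $0$. Let $\mathcal C$ be the set of vectors in $\mathcal G^{n_0+1}$ that lie in the column space of the design $(1,z,x_A)$, and let $h_i$ be the leverages of that design.

Let $\hat g$ minimize $\sum_j\ell_j$ over $\mathcal C$. Let $\hat g^{(i)}$ minimize $\sum_{j\ne i}\ell_j$, with the smallest $i$th entry among the minimizers. For $\Delta=\hat g^{(i)}-\hat g$,
$$c\|\Delta\|^2\le\sum_j\{\ell_j(\hat g^{(i)}_j)-\ell_j(\hat g_j)\}\le\ell_i(\hat g^{(i)}_i)-\ell_i(\hat g_i)\le|\Delta_i|\le h_i^{1/2}\|\Delta\|.$$
Thus $|\Delta_i|\le Ch_i$. Since $\sum_ih_i\le s+d+1$,
$$\sum_i\ell_i(\hat g^{(i)}_i)\le\sum_i\ell_i(g(X_i))+Cs.$$
Now $\hat g_0^{(0)}=\hat g_A(X_0)$. By exchangeability, its expected excess loss is at most $Cs/n_0$. Strong convexity gives $\mathbb E(\hat g_A-g)^2\le Cs/n_0$. Therefore
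$$R(f_A)=O_P\{s/(\epsilon_Nn)\}=o_P(s\log p/n).\tag{5}$$

**Intervals in moderate dimension.** Let $\Delta=\tilde g-(g(X_i))_i$, and let $e$ be the vector of pilot responses minus their conditional means. Optimality of $\tilde g$ gives $c\|\Delta\|^2\le\langle e,\Delta\rangle$.

The vector $\Delta$ lies in one of at most $p^s$ subspaces of dimension at most $2s+d+1$, determined by the pilot covariates. Apply Hoeffding's inequality on a $1/2$-net of the unit sphere of each subspace. A union bound gives $\|\Delta\|^2\le C_1s\log p$ with probability tending to one, for some $C_1=C_1(b,d)$.

When $h(X)<\infty$ we have $g(X)=\sum_i\lambda_i(X)g(X_i)$. On the event just described, the Cauchy–Schwarz inequality therefore gives $r(X)\in I(X)$ for almost every $X$.

The number $h/(1+h)$, read as $1$ if $h=\infty$, is the leverage of $X$ in the full design on $X_1,\dots,X_{n_0},X$. By exchangeability and the density bound, its mean is at most $2(p+d+1)/n_0$. Hence the length of $I(X)$ satisfies
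$$\mathbb E\,|I(X)|^2\le Cs\log p\;\mathbb E\min\{h(X),1\}\le Cps\log p/n_0\to0.\tag{6}$$

**Accuracy and sample size.** Apply Theorem 2 conditionally on the pilot, with $M=\binom ps$ and $\{1-o(1)\}N$ observations. By (5), $\varrho\le\{1+o_P(1)\}s\log p/(\eta n)$. Also $n\varrho\to\infty$. This proves accuracy $\eta$, and shows that $\bar R\to0$ in probability.

The pilot contains $o_P(n)$ zeros. The later contribution to $N_{\rm sub}(D_N)$ differs by a martingale of variance $O(n)$ from
$$B\sum_i\mathbb E_X\big[\{1-Br(X)\}\,\varphi(a_i(X);I(X))\,1(X\in D_N)\big].$$
In ultra-high dimension, $\varphi(a_i;I)=\varphi^{\rm glob}_\eta(a_i)$, and the average of $\mathbb E_X(a_i-r)^2$ is at most $C\bar R$. In moderate dimension, $a_i$ and $r$ both lie in $I$, and (6) applies. In either case, uniform continuity of $t_\eta$ allows us to replace $\varphi(a_i;I)$ by $\varphi_\eta(r)$ at a total cost of $o_P(n)$. ∎

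#### A.2.2 A hidden coordinate under adaptive sampling

The notation of this subsection is local. There are at most $N$ items, each of a known type $y\in\{0,1\}$. Each item carries a hidden vector $\xi\in\{0,1\}^J$. Under $P$, all bits are independent Bernoulli$(\mu)$. Under $P_j$, bit $j$ of each item of type $y$ is instead Bernoulli$(\mu c_y)$.

A sampler operates as in Section 2, with functions $\pi(\xi)$, and never keeps more than $k_y$ items of type $y$. We also write $P$ and $P_j$ for the laws of its record. Let $\psi(c)=c\log c-c+1$.

**Lemma 1.** *Fix $\delta\in(0,1)$ and $\bar c>1$. Suppose that $c_y\in[1/\bar c,\bar c]$, $J=p^{1-o(1)}$, $\mu\to0$, $\log(1/\mu)+\log\log N=o(\log p)$, $k_y/\log p\to\infty$, and*
$$\mu\{k_0\psi(c_0)+k_1\psi(c_1)\}\le(1-\delta)\log p.\tag{7}$$
*There is $c>0$ such that the following hold for large $N$, uniformly over samplers and numbers of items, with $\Delta_N=p^{-c}+N^{-2}$.*

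*(a) The total variation distance between $J^{-1}\sum_jP_j$ and $P$ is at most $\Delta_N$.*

*(b) Any list $\mathcal L$ of at most $\log p$ indices computed from the record satisfies $J^{-1}\sum_jP_j(j\in\mathcal L)\le\Delta_N$.*

*Proof.* **Reduction.** Let $F$ be the law of one vector under $P$. For an item that has not been kept, let $\rho(\xi)$ be the product of the factors $1-\pi(\xi)$ applied to it so far. Given the record, its law under $P$ is $G=\rho F/F(\rho)$. A step that addresses it keeps it with conditional probability $u=G(\pi)$.

We modify the sampler in three ways.

- Replace $\pi$ by $\max(\pi,N^{-5})$. Under each law this changes the outcomes with probability at most $N^{-3}$.
- Stop before addressing an item with $F(\rho)<N^{-4}$. For each item, $1(\text{not kept})/F(\rho)$ is a $P$-supermartingale. This stop therefore has $P$-probability at most $N^{-3}$.
- Stop before the sum $U_y$ of the values $u$ at steps of type $y$ would exceed $(1+\delta/4)k_y$. If $n_y\le k_y$ is the number kept, then $\exp\{-\lambda n_y+(1-e^{-\lambda})U_y\}$ is a $P$-supermartingale. Taking $\lambda>0$ small shows that this stop has $P$-probability at most $e^{-ck_y}$.

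It suffices to prove (a) and (b) for the modified sampler with the bound $p^{-c}$. Indeed, the stops are determined by the record, so (a) then bounds their probability under the mixture as well.

**One step.** Consider a step of type $y$. Let $G'$ and $G''$ be the laws of the vector given that it is discarded and kept, respectively. Both $G$ and $G''$ have density at most $N^9$ with respect to $F$. Let $\mu_j,\mu_j',\mu_j''$ be the means of bit $j$ under $G,G',G''$. They satisfy
$$(1-u)(\mu'_j-\mu_j)=u(\mu_j-\mu_j'').\tag{8}$$

Put $\gamma=(c_y-1)/(1-\mu)$. The density of one vector under $P_j$ with respect to $F$ is $e_j=1+\gamma(\xi_j-\mu)$, which is bounded above and away from zero. The likelihood ratio of the step is
$$\ell_j=1+\frac{\gamma(\bar\xi_j-\mu_j)}{G(e_j)},$$
where $\bar\xi_j=\xi_j$ if the item is kept and $\bar\xi_j=\mu'_j$ otherwise.

Call $j$ *regular* at this step if $|\mu_j-\mu|\le\mu^2$ and $|\mu_j''-\mu|\le\mu^2$. Since $F$ is a product measure, Pinsker's inequality gives
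$$2\sum_j(\mu_j-\mu)^2\le\mathrm{KL}(G\|F)\le9\log N,$$
and the same bound holds for $G''$. Thus at most $9\mu^{-4}\log N=p^{o(1)}$ indices are irregular. This limits the number of coordinates on which the sampler can concentrate.

Fix $\alpha\in(0,\delta/8)$ with $(1+\alpha)\bar c^{\,\alpha}<1+\delta/4$, and let $\chi(x)=x^{1+\alpha}-1-(1+\alpha)(x-1)$. Comparing second derivatives gives $\chi(c_y)\le\alpha(1+\alpha)\bar c^{\,\alpha}\psi(c_y)$. On compact subsets of $(0,\infty)$, the ratio $\chi(x)/(x-1)^2$ is positive and Lipschitz.

Given the past, $\mathbb E\ell_j^{1+\alpha}=1+\mathbb E\chi(\ell_j)$ under $P$. By (8), the discard outcome contributes at most $Cu\gamma^2|\mu_j-\mu_j''|$ to $\mathbb E\chi(\ell_j)$. The keep outcomes contribute at most $Cu\gamma^2$.

For regular $j$ we can say more. Discarding, or keeping with $\xi_j=0$, contributes $O(u\gamma^2\mu^2)$. Keeping with $\xi_j=1$ has probability $u\mu\{1+O(\mu)\}$ and gives $\ell_j-1=(c_y-1)\{1+O(\mu)\}$. Hence, with $\kappa_y=\alpha(1+\delta/4)\mu\psi(c_y)$ and for large $N$,
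$$\mathbb E\chi(\ell_j)\le u\kappa_y\ \text{ for regular }j,\qquad\mathbb E\chi(\ell_j)\le Cu\kappa_y/\mu\ \text{ for all }j.\tag{9}$$

**Large likelihood ratios are rare.** Put $H=p^{1-\delta/4}$. Let $V_j$ be the running product of the $\ell_j$, frozen at the first time it exceeds $H$. Let $E_j$ be the event that this happens, and put $\Psi=J+\sum_jV_j^{1+\alpha}$.

By (9), the conditional mean increment of $\Psi$ is at most
$$u\kappa_y\Big(\sum_jV_j^{1+\alpha}+p^{o(1)}H^{1+\alpha}\Big)\le u\kappa_y\Psi,$$
because $H^{1+\alpha}\le p^{1-\delta/8}$. So $\Psi\exp(-\kappa_0U_0-\kappa_1U_1)$ is a supermartingale. At the final time, (7) gives
$$\mathbb E\Psi\le2J\,p^{\alpha(1+\delta/4)^2(1-\delta)}\le2J\,p^{\alpha(1-\delta/2)}.$$
Consequently
$$\frac1J\sum_jP_j(E_j)=\frac1J\sum_j\mathbb E(V_j1_{E_j})\le\frac{\mathbb E\Psi}{JH^\alpha}\le2p^{-\alpha\delta/4}.\tag{10}$$
Also $P_j(j\in\mathcal L,\,E_j^c)\le H\,P(j\in\mathcal L)$. The average of these terms is at most $H\log p/J$. Together with (10), this proves (b).

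**The frozen mixture concentrates.** Let $Z=J^{-1}\sum_jV_j$, a $P$-martingale with mean one. Its increment is $\mathbb E(Y\mid\text{outcome})-G(Y)$, where
$$Y=\sum_{j\text{ not frozen}}\theta_j(\xi_j-\mu),\qquad\theta_j=\frac{\gamma V_j}{J\,G(e_j)},\qquad\|\theta\|^2\le\frac{C\gamma^2HZ}{J}.$$
Hoeffding's lemma gives $F\{\exp(Y^2/\|\theta\|^2)\}\le2$. By Jensen's inequality and the density bound, $G(Y^2)$ and $G''(Y^2)$ are at most $C\|\theta\|^2\log N$.

If $u\ge1/2$, the conditional variance of the increment is at most $G(Y^2)\le2uG(Y^2)$. If $u<1/2$, it equals
$$u\,G''\{(Y-GY)^2\}+\frac{u^2}{1-u}(G''Y-GY)^2\le2u\,G''\{(Y-GY)^2\}.$$
In both cases it is at most $Cu\gamma^2Z(H/J)\log N$.

The factor $u\gamma^2$ is predictable, so in expectation we may replace the current $Z$ by its final value. By (7), the sum of $u\gamma^2$ over all steps is at most $C\log p/\mu$. Thus, at the final time,
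$$\operatorname{Var}Z\le\frac{CH\log N\log p}{J\mu}\le p^{-\delta/4+o(1)}.$$
Finally, the unfrozen likelihood ratio of $P_j$ differs from $V_j$ in $L^1(P)$ by at most $2P_j(E_j)$. Part (a) now follows from (10). ∎

#### A.2.3 Necessity

**Step 1: cells.** For each $a\in(b,1)$, choose $t>0$ with $\varphi_\eta(a)-\epsilon/3<t<\varphi_\eta(a)$. In ultra-high dimension, also choose $v\in(b,1)\setminus\{a\}$ with $t<t_\eta(v,a)$. In moderate dimension, $v=v_N$ will tend to $a$ from above. In both cases there is $\delta\in(0,1/4)$ such that, for large $N$,
$$K_t(v,a)\le(1-4\delta)\,\eta\,L(v,a).\tag{11}$$

Multiplying the baseline odds by $v/a$ changes $r_{0,N}$ to a value $r_1$ with
$$r_1-r_{0,N}=(r_{0,N}/a)(v-a)\{1+O(B)\}.$$
Choose a neighborhood of $a$ so small that the following hold whenever $r_0(z)$ lies in it and $N$ is large:

- $|\varphi_\eta(r_0)-\varphi_\eta(a)|<\epsilon/3$ and $r_{0,N}\le(1+\delta/4)a$;
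- $r_{0,N}$ and $r_1$ lie in a fixed compact subset of $(b,1)$;
- $L(r_1,r_{0,N})\ge(1-\delta)L(v,a)$.

Some compact subinterval of $(b,1)$ accounts for all but $\epsilon/3$ of $\mathbb E\{\varphi_\eta(r_0)1_D\}$. Cover it by finitely many of these neighborhoods. This gives disjoint cells $D_1,\dots,D_{k^*}\subset D$ of probabilities $\omega_k>0$, each with its own $(a,t,v,\delta)$, such that
$$\sum_k\omega_kt_k\ge\mathbb E\{\varphi_\eta(r_0)1_D\}-\epsilon.$$
We construct one extension $P$ with $\beta=0$ under which $P\{N_{\rm sub}(D_k)\le n\omega_kt_k\}\to0$ for every $k$. This will prove the theorem. We drop the index $k$ from the parameters of a cell.

**Step 2: covariates.** For each cell, put
$$c_0=\frac{a+t}{v+t},\qquad c_1=\frac va\,c_0.$$
Then $ac_1+tc_0=a+t$, and so
$$a\psi(c_1)+t\psi(c_0)=c_0K_t(v,a).\tag{12}$$
We impose
$$n\omega\mu\,c_0K_t(v,a)=(1-\delta)\,s\log p.\tag{13}$$
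In ultra-high dimension, (13) defines $\mu\asymp s\log p/n$. In moderate dimension, take $\mu=\max\{1/\log p,(s\log p/n)^{1/2}\}$, and let $v_N$ be the smallest solution of (13) above $a$. Then $v_N\to a$. In both cases $\mu\to0$ and $\log(1/\mu)=o(\log p)$.

Let $\Gamma=\lceil s\log^3N\rceil$ and $J=\lfloor p/(k^*\Gamma s)\rfloor=p^{1-o(1)}$. Give each observation independent uniform labels $\sigma_1,\dots,\sigma_\Gamma\in\{1,\dots,s\}$, independent of $(z,y)$.

For each cell, each $g\le\Gamma$ and each $l\le s$, create a block of $J$ covariates. They vanish outside the region $S_{gl}=\{z\in D_k,\ \sigma_g=l\}$. On that region they are defined from bits $\xi_j$ by
$$x_j=\xi_j\log\frac{c_1}{c_0}+(1-\xi_j)\log\frac{1-\mu c_1}{1-\mu c_0}.$$
Any remaining covariates are zero. The two values of $x_j$ have opposite signs, so $X$ determines the regions containing it and their bits. Under $P$, all bits are independent Bernoulli$(\mu)$, independent of $(z,y,\sigma)$. This is an extension with $\beta=0$.

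Now fix a cell and a value $g$. For $\mathbf j=(j_1,\dots,j_s)\in\{1,\dots,J\}^s$, define $P_{\mathbf j}$ by making bit $j_l$ of block $(g,l)$ Bernoulli$(\mu c_y)$ on $S_{gl}$, for each $l$. The law of $(z,y,\sigma)$ and all other bits are unchanged.

By Bayes' formula, the log-odds under $P_{\mathbf j}$ equal the baseline log-odds plus the sum of these $s$ covariates. The regions $S_{g1},\dots,S_{gs}$ are disjoint, so the odds are multiplied either by $v/a$ or by $1+O(\mu)$. Hence $P_{\mathbf j}\in\mathcal M_N$ for large $N$. Since $\mu\to0$, any sequence of such laws extends the baseline.

**Step 3: a partition on which the sampler is balanced.** Suppose, for a contradiction, that $P\{N_{\rm sub}(D_k)\le n\omega t\}\ge c'>0$ along a subsequence. Put
$$k_0=(1+\delta/2)\,n\omega t/s,\qquad k_1=(1+\delta/2)\,n\omega a/s.$$

Given a set of at most $n\omega t$ observations, call $g$ *unbalanced* for it if more than $k_0$ of them share a value of $\sigma_g$. For a fixed set, these events are independent over $g$, and each has probability at most $se^{-cn/s}$. Let $\Gamma_0=\lceil s\log^2N\rceil$. The probability that some set has $\Gamma_0$ unbalanced values is at most
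$$(N+1)^{n\omega t}\big(\Gamma se^{-cn/s}\big)^{\Gamma_0}\to0,$$
since $\log(\Gamma s)=o(\log p)=o(n/s)$. Moreover, for each fixed $g$, all the regions $S_{gl}$ contain at most $k_1$ ones with probability at least $1-se^{-cn/s}$.

Since $\Gamma_0/\Gamma\to0$, averaging over $g$ gives a deterministic $g=g_N$ for which the event
$$\mathcal E=\{\text{for all }l\text{ and }y,\text{ at most }k_y\text{ observations of type }y\text{ are kept in }S_{gl}\}$$
has $P(\mathcal E)\ge c'/2$. Fix this $g$. Stop the procedure as soon as $\mathcal E$ fails, and in that case output $\hat r\equiv1$. The stopped procedure keeps at most $k_y+1$ observations of type $y$ in each region. By (12) and (13), for large $N$,
$$\mu\sum_y(k_y+1)\psi(c_y)\le(1-\delta/2)\log p.$$

**Step 4: the record does not reveal the active set.** Fix $l$ and any choice of altered bits in the other blocks. Condition on all the data except the bits of block $(g,l)$ for observations in $S_{gl}$. What we condition on has the same law whether or not a bit of this block is altered.

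Given this information, the stopped procedure is a sampler as in Lemma 1, with $\delta/2$ in place of $\delta$. Its steps at other observations can be simulated from the conditioning data and the random seed.

Let $Q$ be the joint law when $\mathbf j$ is uniform and the data follow $P_{\mathbf j}$. Altering the blocks one at a time, Lemma 1(a) shows that the laws of the record under $Q$ and $P$ are within $s\Delta_N\to0$ in total variation. Thus $Q(\mathcal E)\ge c'/3$ for large $N$ in the subsequence.

**Step 5: a predictor can suit only a few indices.** On $S_{gl}$, the law $P_{\mathbf j}$ depends only on $j=j_l$. Write $r_j$ for its relative risk there, and $e_j$ for the density of its covariate law with respect to that of $P$. The densities $e_j$ are bounded above and away from zero. With expectations under $P$, put
$$R_j(\hat r)=\mathbb E_X\{e_jL(r_j,\hat r)1_{S_{gl}}\},\qquad R_0=\mathbb E_X\{e_jL(r_j,r_{0,N})1_{S_{gl}}\}.$$
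The number $R_0$ does not depend on $j$ or $l$. Keeping only the part where $\xi_j=1$, and using (11) and (13), we obtain
$$sR_0\ge\{1-o(1)\}(1-\delta)\,\omega\mu c_0L(v,a)\ge\{1-o(1)\}\frac{(1-\delta)^2}{1-4\delta}\cdot\frac{s\log p}{\eta n}.\tag{14}$$

Let $\mathcal L_l=\{j:R_j(\hat r)<(1-\delta)R_0\}$. We claim that $|\mathcal L_l|\le C/\delta$ for every function $\hat r$.

Suppose the list is nonempty. With sums over $j\in\mathcal L_l$, put $\bar r=\sum e_jr_j/\sum e_j$. By (4), for every $a'\in[b,1]$,
$$\sum e_jL(r_j,a')=\sum e_jL(r_j,\bar r)+\Big(\sum e_j\Big)L(\bar r,a').$$
Apply this with $a'=\hat r$ and with $a'=r_{0,N}$. Writing $\zeta_j=e_j(r_j-r_{0,N})$, we get
$$\sum e_jL(r_j,\hat r)\ge\sum e_jL(r_j,r_{0,N})-\frac{C}{|\mathcal L_l|}\Big(\sum\zeta_j\Big)^2.$$
Given $(z,\sigma)$, the $\zeta_j$ are independent. They have mean zero because $P_{\mathbf j}$ preserves the law of $(z,y,\sigma)$. Also $\mathbb E(\zeta_j^21_{S_{gl}})\le CR_0$. Taking expectations gives $\sum R_j(\hat r)\ge(|\mathcal L_l|-C)R_0$, which proves the claim.

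**Step 6: conclusion.** By Lemma 1(b) and the conditioning in Step 4,
$$Q(j_l\in\mathcal L_l\text{ for some }l)\le s\Delta_N\to0.$$
On $\mathcal E$ the original and stopped procedures agree. Hence there is $\mathbf j$ such that, with $P_{\mathbf j}$-probability at least $c'/4$, the original procedure has $R(\hat r)\ge(1-\delta)sR_0$.

Consider the extension that equals this $P_{\mathbf j}$ on the subsequence and $P$ elsewhere. Since $(1-\delta)^3>1-4\delta$, inequality (14) shows that the procedure does not have accuracy $\eta$ along it. This is the required contradiction. ∎

### A.3 Proofs of Corollary 1, Proposition 1 and Corollary 2

*Corollary 1.* Along an extension, $\mathbb E\varphi_\eta(r(X))\to\nu$. Part 1 of Theorem 1 therefore attains $1/\eta$ within the budget. A smaller constant would give accuracy $\eta'$ for some $\eta'\in(\eta,\eta_\infty)$. Since $\mathbb E\varphi_{\eta'}(r_0)>\nu$, part 2 with $D=\mathbb R^d$ and small $\epsilon$ would then violate the budget. ∎

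*Proposition 1.* The ratio $K_t(v,a)/L(v,a)$ is the average of $t/\{u(u+t)w(u)\}$ under the law between $a$ and $v$ with density proportional to $|v-u|w(u)$. For both losses the averaged function is decreasing.

For $v>a$ this law increases with $v$ in the likelihood ratio order. For $v<a$ it is supported to the left of $a$. So the ratio is smallest at $v=1$, where for $a=1$ it is read as a limit. By (1), $\varphi_\eta^{\rm glob}(a)=t_\eta(1,a)$.

For $a<1$, this value of $t$ solves
$$\log(1+t/a)+t\log(a+t)-(1+t)\log(1+t)=\eta L(1,a).$$
For fixed $t>0$, the left side is $\log(1/a)+O(1)$ as $a\downarrow0$, and it eventually exceeds the right side. Hence the solution tends to zero, and $\log(1+t/a)=\eta L(1,a)+o(1)$. It remains to insert $L(1,a)=1+o(1)$ for squared error and $L(1,a)=\log(1/a)-1+o(1)$ for log loss. ∎

*Corollary 2.* Part 2 of Theorem 1 gives $\mathbb E\{t(z)1_D\}\ge\mathbb E\{\varphi_\eta(r_0)1_D\}-\epsilon$ for all $D$ and $\epsilon$. This is the almost sure inequality. If also $\mathbb E\,t(z)\le\nu$, equality holds almost surely. ∎

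### A.4 Proof of Theorem 2

The derivative of $L(r,a)$ with respect to $\Phi(a)$ is $a-r$, which is increasing. Jensen's inequality gives $R(\hat r)\le\bar R$.

Let $k$ minimize $R(f_k)$, and let $g_i$ be the change in $\log W_k$ at step $i$. Since $W_k\le1$,
$$\sum_ig_i\le\log M.\tag{15}$$

Condition on the past and on $X_i$. Abbreviate $r=r(X_i)$, $a=a_i(X_i)$, $f=f_k(X_i)$, $v=v_k(a)$ and $I=I(X_i)$. The conditional mean of $g_i$ is
$$B\Big[r\log\frac{q_t(v)}{q_t(a)}+(1-Br)\,t\log\frac{1-q_t(v)}{1-q_t(a)}\Big]=B\int_a^v(r-u)\,\iota_t(u)\,du.$$
This identity follows by differentiating in $v$. We claim that
$$\int_a^v(r-u)\,\iota_t(u)\,du-\eta\{L(r,a)-L(r,f)\}\ge0\quad\text{for all }r\in I.\tag{16}$$

By (4), the left side is affine in $r$ with slope $\int_a^v\iota_t-\eta\int_a^fw$. By (2), this slope is negative only if $v$ is the right endpoint of $I$, and positive only if $v$ is the left endpoint. The minimum over $I$ is therefore attained at $r=v$.

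Since $\iota_t(u)\ge t/\{u(u+t)\}$, the value at $r=v$ is at least
$$K_t(v,a)-\eta L(v,a)+\eta L(v,f).$$
This is nonnegative by (1), because $t=\varphi(a;I)\ge t_\eta(v,a)$. So (16) holds.

Averaging over $X_i$ gives $\mathbb E(g_i\mid\text{past})\ge\eta B\{R(a_i)-R(f_k)\}$. Put $S=\sum_i\{g_i-\mathbb E(g_i\mid\text{past})\}$. By (15),
$$\bar R\le\varrho-\frac{S}{\eta n}.$$
Hence $\mathbb E\bar R\le\varrho$.

The rate $t$ is bounded above and away from zero. So (2) gives $|g_i|\le C|v-a|\le C|f-a|$. Also $g_i\ne0$ with conditional probability at most $CB$. Therefore
$$\mathbb E(g_i^2\mid\text{past})\le CB\{R(a_i)+R(f_k)\},$$
and $\mathbb ES^2\le Cn\varrho$. Chebyshev's inequality completes the proof. ∎

### A.5 Proof of Theorem 3

Take $\epsilon_N=(\log n/\log p)^{1/2}$. The bounds on $n_0$ and on the density of the pilot covariates in A.2.1 do not use the logistic model, so they still hold.

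For each $A$ of size $s$, group the parameters $\theta$ with $\beta$ supported in $A$ according to the pattern $(\lfloor n\,r_\theta(X_i)\rfloor)_{i\le n_0}$. A pattern is determined by the signs of at most $nn_0$ affine functions on $\mathbb R^{s+d+1}$. There are thus at most $n^{Cs}$ patterns. Take one function $r_\theta$ from each group as a candidate. Then $\log M\le\{1+o(1)\}s\log p$ and $M\to\infty$.

Fix $\theta$ whose risk is within $1/n$ of the infimum. Let $\theta'$ be the candidate from its group. At every pilot point, $|r_{\theta'}-r_\theta|\le1/n$.

As $\theta'$ varies over parameters with $\beta$ supported in the same set $A$, the sets $\{r_{\theta'}>r_\theta+1/n\}$ have the form $\{(1,X^{\mathrm T})\theta'>g_+(X)\}$ for a fixed extended-real function $g_+$. They form a class of VC dimension at most $s+d+1$. The same is true of the sets $\{r_{\theta'}<r_\theta-1/n\}$.

We use the $\varepsilon$-net theorem (Haussler and Welzl, 1987). For a class of VC dimension at most $V$ and an independent sample of size $n_0\ge2$, with probability at least $1-1/n_0$ every member that contains no sample point has probability at most $CV\log n_0/n_0$. It follows that, with probability tending to one,
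$$R(r_{\theta'})\le R(r_\theta)+\frac Cn+\frac{Cs\log n}{\epsilon_Nn}=R(r_\theta)+o\Big(\frac{s\log p}n\Big).$$

Theorem 2 with $I\equiv[b,1]$, applied conditionally on the pilot, gives the risk bound. After the pilot, each zero is kept with probability at most $B\max_a\varphi^{\rm glob}_\eta(a)$. This gives the bound on the number of zeros. ∎
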